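# Minimax Besov Classification on Low-Dimensional Manifolds Using Kernel Machines: Spatial Adaptivity Without Learned Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Besov spaces are a standard setting for the claim that deep networks are statistically superior to kernel methods. The lower bounds behind this claim concern estimators that are linear in the labels, which support vector machines (SVMs) and kernel logistic regression are not. We show that the claim fails for these classifiers. Specifically, let the data lie on a $d$-dimensional manifold in $\mathbb R^D$, with class probability in $B^s_{p,q}$. We prove the following, up to logarithmic factors. (1) For every $s>d(1/p-1)_+$ and a regular input density, both classifiers attain the *minimax excess misclassification risk* $n^{-\frac{s}{2s+d}}$, with a kernel fixed before any data are seen. (2) For $d\ge2$ and $s<1$, and also for functions of bounded variation, SVMs with a pyramid kernel are minimax optimal both for classification and for estimating the class probability, without any tuning. Linear estimators are polynomially slower in the first task if $p<1$ and in the second if $p<2$. Thus *spatial adaptivity* requires neither learned features nor a sparsity penalty.

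## 1 Introduction

Deep networks have displaced kernel machines in image classification (He et al., 2016), and statistical theory has looked for function classes on which this advantage can be proved. Hölder classes do not serve, since both methods are optimal there. Attention has therefore turned to the Besov spaces $B^s_{p,q}$, which for small $p$ contain functions with spikes or edges at unknown places. In regression, deep networks attain the minimax rate on these spaces, while kernel ridge regression does not when $p<2$ (Donoho and Johnstone, 1998; Suzuki, 2019). The usual explanation is that networks learn their features and kernels do not.

Liu et al. (2021) brought this model to binary classification on manifolds, citing the suboptimality of kernel ridge regression as a reason to study it. For $s\ge d/p+1$, they bounded the excess logistic risk of convolutional residual networks (ConvResNets) by $n^{-s/(2s+2(s\vee d))}\log^4n$. Zhang et al. (2024b) treated overparameterized networks, and compared their classification bound with the lower bound for kernel ridge regression.

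This comparison leaves a gap. Kernel classifiers are usually trained with the hinge or logistic loss, so they are not linear in the labels, and the lower bounds do not apply to them. We ask whether ConvResNets beat kernel classifiers on Besov classes. For regular input distributions, including the uniform distribution used in the known separations, we show that they cannot do so by more than a logarithmic factor in misclassification risk.

We observe $n$ i.i.d. pairs $(\mathbf x_i,y_i)$, with $\mathbf x_i$ on a compact $d$-dimensional manifold $\mathcal M$ and
$$\mathbb P(y=1|\mathbf x)=\eta(\mathbf x),\qquad \mathbb P(y=-1|\mathbf x)=1-\eta(\mathbf x).$$
Ignoring logarithmic factors, Theorems 1–3 say the following.

**Theorem (informal).** *Let $\eta\in B^s_{p,q}(\mathcal M)$.*

1. *Let $s>d(1/p-1)_+$ and let the input density be regular. There is a data-independent kernel for which the SVM and kernel logistic regression both have excess misclassification risk $n^{-s/(2s+d)}$.*
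2. *Let $s<1$, $d\ge2$, and let the input density be bounded. With a kernel and a regularization parameter that depend only on $n$ and $d$, SVMs attain the rate $n^{-\min\{rs/(2s+d),\,sp/d\}}$. Here $r=1$ for misclassification and $r=2$ for the squared error in $\eta$.*
3. *No method improves these rates. Linear rules are polynomially slower whenever $p<r$.*

| | Method | Function class | Misclassification exponent | Convex training |
|---|---|---|---|---|
| Liu et al. (2021) | ConvResNet | $s\ge d/p+1$ | $\frac{s}{4s+4(s\vee d)}$, by calibration | no |
| Zhang et al. (2024a) | feedforward network | Hölder, on a cube | $\frac{s}{2s+2d}$ | no |
| Lei et al. (2026) | Gaussian kernel | logit in $B^s_{2,\infty}$ | $\frac{s}{2s+d}$ | yes |
| Theorem 1 | striped wavelet kernel | $s>d(1/p-1)_+$ | $\frac{s}{2s+d}$ | yes |
| Theorem 2 | pyramid kernel | $s<1$, every $p$ | $\min\{\frac{s}{2s+d},\frac{sp}{d}\}$ | yes |

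*Table 1: Guarantees for classification without a margin condition. The first two rows allow any input distribution. The others assume a density.*

In both upper bounds the adaptivity comes from the loss. With the squared loss, the same kernels give linear rules. The kernel in Theorem 1 is designed for the purpose, and it rules out a lower bound for all kernels. Theorem 2 shows that the effect also occurs for a familiar kernel.

**Related work.** Separations between networks and linear estimators are proved in Suzuki (2019), Imaizumi and Fukumizu (2019), Hayakawa and Suzuki (2020) and Suzuki and Nitanda (2021). The threshold $p<r$ for linear estimators in $L^r$ is classical (Donoho et al., 1996). Sadhanala et al. (2016) treat bounded variation, and Yang (1999) gives minimax classification rates. Lower bounds based on dimension counting, such as Allen-Zhu and Li (2019), do cover nonlinear kernel methods. They concern high-dimensional problems and are unaffected by our results.

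Rates for kernel classifiers appear in Steinwart and Scovel (2007), Hamm and Steinwart (2021) and Lai et al. (2024). The closest result is Lei et al. (2026), which treats Besov functions on manifolds with $p=2$, where no spatial adaptivity is needed. Known spatially adaptive classifiers select a partition (Scott and Nowak, 2006; Binev et al., 2014), tune an SVM cell by cell (Blaschzyk and Steinwart, 2022), or use an $\ell_1$ penalty (Tarigan and van de Geer, 2006). To our knowledge, a fixed kernel with its Hilbert norm penalty has not been shown to beat all linear rules on a Besov class.

We borrow several ideas. Theorem 1 imitates wavelet thresholding (Donoho et al., 1996). It is related to the encoding of an $\ell_1$ penalty by artificial observations (Wang et al., 2007) and to regularization by feature noise (Wager et al., 2013). Theorem 2 uses a kernel of the type in Grauman and Darrell (2005), and the probability estimator of Langford and Zadrozny (2005) and Wang et al. (2008). Its complexity term resembles the tree penalty of Scott and Nowak (2006). Its proof combines Stampacchia's truncation method with the link between quadratic graph norms and cuts used by Herbster and Pontil (2006).

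Section 2 collects definitions, and Section 3 states the results. Section 4 proves Theorem 1, and Section 5 concludes. The supplementary materials prove Theorems 2 and 3.

## 2 Preliminaries

**Notations:** We write $a_+=\max(a,0)$ and $\operatorname{sign}(0)=1$. The relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Constants may depend on $\mathcal M$ (hence on $D$), the atlas, the wavelet basis and $s,p,q,c_0,c_1$. They do not depend on $n$ or otherwise on the distribution. All statements are for $n$ larger than such a constant.

### 2.1 Low-dimensional manifolds

Let $\mathcal M\subset\mathbb R^D$ be a compact smooth $d$-dimensional submanifold without boundary, with volume measure $v$. A ball of radius $h\lesssim1$ centered on $\mathcal M$ has $v$-measure $\asymp h^d$.

**Definition 1 (Linear atlas).** A linear atlas is a finite family of functions $\chi_b\in C_c^\infty(\mathbb R^D)$ and affine maps $\phi_b:\mathbb R^D\to\mathbb R^d$ such that:

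1. $\phi_b$ is a smooth chart on an open set $U_b\subset\mathcal M$ containing $\mathcal M\cap\operatorname{supp}\chi_b$;
2. $\sum_b\chi_b^2>0$ on $\mathcal M$;
3. $[0,1]^d\subset\phi_1(\mathcal M\cap\{\chi_1\ne0\})$.

Near each point of $\mathcal M$, some coordinate projection is a chart. By compactness, $\mathcal M$ has a linear atlas made of standard bumps on rational balls and affine maps with rational coefficients. There are only countably many such families.

### 2.2 Besov functions on a smooth manifold

Let $0<p,q\le\infty$ and $s>0$, and let $\Delta_{\mathbf h}$ be the difference operator with step $\mathbf h$. Set
$$\|u\|_{B^s_{p,q}(\mathbb R^d)}=\|u\|_{L^p}+\Big\|t^{-s}\sup_{\|\mathbf h\|\le t}\|\Delta_{\mathbf h}^{\lfloor s\rfloor+1}u\|_{L^p}\Big\|_{L^q(dt/t)}.$$
As in Liu et al. (2021), $\|u\|_{B^s_{p,q}(\mathcal M)}$ is the sum of these norms over the pieces of $u$ under a fixed finite atlas and smooth partition of unity. We use the following known facts.

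**Proposition 1.** *Let $s>d(1/p-1)_+$.*

(a) *Multiplying by a smooth function compactly supported in a chart, and passing to coordinates, maps $B^s_{p,q}(\mathcal M)$ boundedly into $B^s_{p,q}(\mathbb R^d)$* (Triebel, 1992, Chapters 4 and 7).

(b) *The space $\mathbb A=B^s_{p,q}(\mathcal M)\cap L^\infty$ is a quasi-Banach algebra: $\|uu'\|_{\mathbb A}\lesssim\|u\|_{\mathbb A}\|u'\|_{\mathbb A}$* (Runst and Sickel, 1996, Section 4.6.4).

(c) *Let $\{\Psi_{j,m}\}_{j\ge0,m}$ be an orthonormal Daubechies basis of $L^2(\mathbb R^d)$ of smoothness greater than $s$, with the scaling functions included in level $0$. Then*
$$\|(\langle u,\Psi_{j,m}\rangle)_m\|_{\ell^p}\lesssim2^{-j(s+d/2-d/p)}\|u\|_{B^s_{p,q}}$$
(Triebel, 2008, Theorem 1.20).

(d) *There is $\kappa>0$ such that $\|\Delta_{\mathbf h}u\|_{L^1}\lesssim\|\mathbf h\|^\kappa\|u\|_{B^s_{p,q}}$ for $u$ supported in a fixed compact set* (Triebel, 1983, Sections 2.7.1 and 3.3.1).

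### 2.3 Kernel classifiers and linear rules

Let $\mu$ be the law of $\mathbf x$, let $\mu_n$ be the empirical law of the inputs, and put $g=2\eta-1$. The excess misclassification risk of $f$ is
$$\mathcal E(f)=\int|g|\,\mathbb 1\{\operatorname{sign}f\ne\operatorname{sign}g\}\,d\mu .$$
For an estimate $\hat\eta$ of $\eta$ we use the squared $L^2(\mu)$ error. If $\eta$ takes values in $[c,1-c]$ and $\hat\eta$ is clipped to this interval, this error is equivalent to the excess logistic risk of $\log\frac{\hat\eta}{1-\hat\eta}$.

A *kernel classifier* with kernel $K$ and reproducing kernel Hilbert space $\mathcal H_K$ is
$$\hat f=\operatorname*{argmin}_{f\in\mathcal H_K}\ \frac1n\sum_{i=1}^n\ell(y_if(\mathbf x_i))+\frac\lambda2\|f\|_K^2. \tag{1}$$
The SVM uses $\ell(z)=(1-z)_+$. Kernel logistic regression uses $\ell(z)=2\log(1+e^{-z})$, where the factor $2$ only rescales $\lambda$. Suppose $K(\mathbf x,\mathbf x')=\sum_ka_k\Phi_k(\mathbf x)\Phi_k(\mathbf x')$ with $a_k>0$. Then (1) amounts to minimizing over $f=\sum_k\theta_k\Phi_k$ with the penalty $\frac\lambda2\sum_k\theta_k^2/a_k$.

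A *linear rule* has the form $T(\mathbf x)=u_0+\sum_{i=1}^nu_iy_i$, where the $u_i$ may depend arbitrarily on $\mathbf x,\mathbf x_1,\dots,\mathbf x_n$. It classifies by $\operatorname{sign}T$ and estimates $\eta$ by $(1+T)/2$, possibly clipped. Kernel ridge regression is an example.

## 3 Theory

We define two kernels, and then state the upper and lower bounds.

### 3.1 Two kernels

**The striped wavelet kernel.** Fix a linear atlas, a basis as in Proposition 1(c), and a small parameter $\varepsilon>0$. Put $\lambda=\log^2n$, and let $J$ be the largest integer with $2^{Jd}\le n\varepsilon$. For $k=(b,j,m)$ define
$$\psi_k(\mathbf x)=2^{-jd/2}\chi_b(\mathbf x)\,\Psi_{j,m}(\phi_b(\mathbf x)).$$
Let $\Lambda_j$ be the set of indices of level $j$ with $\psi_k\not\equiv0$, so that $|\Lambda_j|\lesssim2^{jd}$. Number the indices of level at most $J$ as $k=1,\dots,P$, where $P\lesssim n\varepsilon$. Below, $j$ always denotes the level of $k$.

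Each index receives two sets of thin stripes. Let $G_k^+$ be the set of $\mathbf x$ such that $\chi_1(\mathbf x)\ne0$, $\phi_1(\mathbf x)\in[0,1)^d$, and the first coordinate of $2^n\phi_1(\mathbf x)$ has fractional part in $\frac\lambda n[2k-2,2k-1)$. Define $G_k^-$ in the same way with $\frac\lambda n[2k-1,2k)$. These intervals fit in $[0,1)$ when $\lambda\varepsilon$ is small. Let $G$ be the union of all the $G_k^\pm$, and set
$$\Phi_k=\psi_k\mathbb 1_{G^c}+\varepsilon^{-1}\big(\mathbb 1_{G_k^+}-\mathbb 1_{G_k^-}\big),\qquad K_\varepsilon(\mathbf x,\mathbf x')=\sum_{k=1}^P2^{jd}\Phi_k(\mathbf x)\Phi_k(\mathbf x').$$
Outside the small set $G$, this is an ordinary wavelet kernel.

**The pyramid kernel.** With $J=\lfloor d^{-1}\log_2n\rfloor$, let
$$K_{\rm pyr}(\mathbf x,\mathbf x')=\sum_{j=0}^J2^{jd/2}\,\mathbb 1\{\mathbf x,\mathbf x'\text{ lie in the same dyadic cube of side }2^{-j}\text{ in }\mathbb R^D\}.$$

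### 3.2 Upper bounds

**Assumption 1.** The pairs $(\mathbf x_i,y_i)$ are i.i.d., and $\mu$ has a density $\rho\le c_1$ with respect to $v$.

**Assumption 2.** $\|2\eta-1\|_{B^s_{p,q}(\mathcal M)}\le c_0$.

**Assumption 3.** $\rho\ge1/c_1$ and $\|\rho\|_{B^s_{p,q}(\mathcal M)}\le c_1$.

Let $\rho_b$ be the Lebesgue density of the image of $\mu|_{U_b}$ under $\phi_b$, and put $w=\sum_b\chi_b^2\,(\rho_b\circ\phi_b)$. Thus $w$ is $\rho$ times a fixed smooth positive function.

**Theorem 1.** *Let $0<p,q\le\infty$ and $s>d(1/p-1)_+$, and suppose Assumptions 1–3 hold. Let $\hat f=\sum_k\hat\theta_k\Phi_k$ solve (1) with the hinge or the logistic loss and*
$$K=K_\varepsilon,\qquad\varepsilon\asymp n^{-\frac s{2s+d}},\qquad\lambda=\log^2n.$$

(i) *We have*
$$\mathbb E\,\mathcal E(\hat f)\lesssim n^{-\frac s{2s+d}}\log^3n.$$

(ii) *Let $\tilde f=\sum_k\hat\theta_k\psi_k$ be the continuation of $\hat f$ across the stripes. Put $\sigma=0$ for the hinge loss and $\sigma(z)=\tanh(z/2)$ for the logistic loss. Let $\hat\eta$ be $\frac12\big(1+\lambda\tilde f/w+\sigma(\tilde f)\big)$, clipped to $[0,1]$. If also $s\ge d(2/p-1)$, then*
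$$\mathbb E\|\hat\eta-\eta\|^2_{L^2(\mu)}\lesssim n^{-\frac{2s}{2s+d}}\log^6n.$$

We make three remarks.

- Part (i) covers the whole range $s\ge d/p+1$ of Liu et al. (2021), and also discontinuous $\eta$. Part (ii) covers their range when $p\ge1$, but needs $w$ to be known. For the hinge loss, the post-processing before clipping is a fixed affine map of $\hat f$, and such maps preserve the class of linear rules.
- The kernel does not involve $\rho$, and it involves $\mathcal M$ only through the atlas. To remove this dependence, enumerate the pairs consisting of a rational atlas and a wavelet order. Train on half of the sample, using the first $\lceil\log n\rceil$ pairs and every admissible dyadic $\varepsilon\in[n^{-1/2},1]$. Then select by validation error on the other half. By Hoeffding's inequality this adds $O(\sqrt{\log n/n})$ to (i), so neither $\mathcal M$ nor $s$ needs to be known.
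- For the hinge loss, a known density with $1/c_1\le\rho\le c_1$ need not be smooth. Replace $\psi_k$ by $\psi_k/\rho$ and $w$ by $w/\rho^2$. The coefficients $\alpha_k$ in Section 4 then no longer involve $\rho$, and the proof is unchanged.

The second theorem does not use Assumption 3. For $t\in[0,1]$, let $\hat f_t$ solve (1) with the hinge loss, $K=K_{\rm pyr}$ and $\lambda=n^{-1/2}\log^2n$, giving weight $1-t$ to positive examples and weight $t$ to negative ones. Thus $\hat f_{1/2}$ is an ordinary SVM. The probability estimator of Wang et al. (2008), with a continuum of weights, is
$$\hat\eta(\mathbf x)=\int_0^1\mathbb 1\{\hat f_t(\mathbf x)\ge0\}\,dt. \tag{2}$$
For $r\in\{1,2\}$, write
$$\mathcal R_r(n)=n^{-\min\left\{\frac{rs}{2s+d},\ \frac{sp}d\right\}}.$$

**Theorem 2.** *Let $d\ge2$, $0<s<1$ and $0<p,q\le\infty$, and suppose Assumptions 1 and 2 hold. Then*
$$\mathbb E\,\mathcal E(\hat f_{1/2})\lesssim\mathcal R_1(n)\log^3n,\qquad\mathbb E\|\hat\eta-\eta\|_{L^2(\mu)}^2\lesssim\mathcal R_2(n)\log^4n.$$
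*The same bounds hold with $s=p=1$ if Assumption 2 is replaced by the condition that $\eta$ has total variation at most $c_0$.*

This method uses only $n$ and $d$. It adapts to $s,p,q$, the manifold and the density without model selection. The theorem follows from an oracle inequality valid for every $\eta$, which is Proposition 2 in Appendix A.

### 3.3 Lower bounds

**Theorem 3.** *Let $\mu$ be uniform on $\mathcal M$, and let $s>0$ and $0<p,q\le\infty$. Consider the worst-case expected risk over all $\eta$ that satisfy Assumption 2 and take values in $[1/4,3/4]$. The risk is $\mathcal E$ for $r=1$ and the squared $L^2(\mu)$ error for $r=2$.*

(i) *Every method has worst-case risk $\gtrsim\mathcal R_r(n)$.*

(ii) *If $p<r$, every linear rule has worst-case risk $\gtrsim n^{-\frac{rs_r}{2s_r+d}}$, where*
$$s_r=\max\Big\{\frac{sp}r,\ s-\frac dp+\frac dr\Big\}<s.$$

By (i), no network improves Theorem 1 or 2 by more than a logarithmic factor. The exponent in (ii) is strictly smaller than that of $\mathcal R_r$. For example, let $\eta$ have bounded variation, so that it may have edges, and let it be bounded away from $0$ and $1$. For $d\ge2$, the clipped estimator (2) attains the optimal excess logistic risk $n^{-1/d}$ up to logarithms. Kernel ridge regression, with any kernel, is no faster than $n^{-1/(d+1)}$.

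## 4 Proof of Theorem 1

Take $r=1$ for part (i) and $r=2$ for part (ii), and put $\bar p=\min(p,r)$. In both cases
$$s\bar p\ge d(r-\bar p). \tag{3}$$
The proof has four steps:

1. Identify a function $f^\circ$ with the sign of $g$, and expand it in wavelets.
2. Find an event of high probability on which the sample is regular.
3. Show that the sample points in the stripes threshold the coefficients.
4. Sum the errors.

**Step 1: The target and its expansion.**

**• The target.** We claim that there is $f^\circ$ with
$$\lambda f^\circ=w\,\big(g-\sigma(f^\circ)\big),\qquad\|g-\sigma(f^\circ)\|_{\mathbb A}\lesssim1. \tag{4}$$
For the hinge loss, take $f^\circ=wg/\lambda$. For the logistic loss, note that $\|w\|_{\mathbb A}+\|g\|_{\mathbb A}\lesssim1$. By the Aoki–Rolewicz theorem, we may assume that some power of $\|\cdot\|_{\mathbb A}$ is subadditive. By Proposition 1(b), the power series of $\sigma$ then defines a bounded Lipschitz map on a small fixed closed ball of $\mathbb A$. For large $\lambda$, the map $f\mapsto\lambda^{-1}w(g-\sigma(f))$ is a contraction of this ball, and its fixed point satisfies (4).

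We have $g=\lambda f^\circ/w+\sigma(f^\circ)$ and $w\asymp1$. Also, $\sigma$ is odd, nondecreasing and 1-Lipschitz. Hence
$$\operatorname{sign}f^\circ=\operatorname{sign}g,\qquad|g|\lesssim\lambda|f^\circ|. \tag{5}$$

**• The expansion.** Define
$$\alpha_k=2^{jd}\int\big(g-\sigma(f^\circ)\big)\psi_k\,d\mu.$$
Then $2^{-jd/2}\alpha_k$ is a wavelet coefficient of the function $(g-\sigma(f^\circ))\chi_b\rho_b$, written in the chart $\phi_b$. Expand this function, multiply by $\chi_b$, and sum over $b$. This gives $\sum_k\alpha_k\psi_k=\lambda f^\circ$ in $L^2(\mu)$, where the sum runs over all levels.

Let $S_k=\mathcal M\cap\operatorname{supp}\psi_k$. These sets have diameter $\lesssim2^{-j}$ and bounded overlap within each level, and $|\psi_k|\lesssim1$. Together with Proposition 1(a)–(c) and Hölder's inequality, this yields
$$|\alpha_k|\lesssim1,\qquad2^{-jd}\sum_{k\in\Lambda_j}|\alpha_k|^{\bar p}\lesssim2^{-js\bar p}. \tag{6}$$

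For an array $a=(a_k)$, write $|a|_j=\big(2^{-jd}\sum_{k\in\Lambda_j}|a_k|^r\big)^{1/r}$. Let $\nu$ be any measure with $\nu(S_k)\lesssim2^{-jd}$ for $k\in\Lambda_j$, such as $\mu$. Bounded overlap and Hölder's inequality give
$$\Big\|\sum_{k\in\Lambda_j}a_k\psi_k\Big\|_{L^r(\nu)}\lesssim|a|_j,\qquad\Big|\Big(2^{jd}\int_{S_k}|u|\,d\nu\Big)_k\Big|_j\lesssim\|u\|_{L^r(\nu)}. \tag{7}$$

**• The cost of thresholding.** Put $\tau_j=2^{jd}/(n\varepsilon)$ and $R=\lambda f^\circ-\sum_{k\le P}\alpha_k\psi_k$. We claim that
$$\big|\min(|\alpha|,\tau_j)\big|_j\lesssim\varepsilon\quad(j\le J),\qquad\|R\|_{L^r(\mu)}\lesssim\varepsilon. \tag{8}$$
The first bound is clear if $\tau_j\le\varepsilon$. Suppose $\tau_j>\varepsilon$. Since $n\varepsilon^2\asymp\varepsilon^{-d/s}$, we have $2^{-js}\asymp\varepsilon(\varepsilon/\tau_j)^{s/d}$. By (6) and (3),
$$\big|\min(|\alpha|,\tau_j)\big|_j^r\lesssim\tau_j^{r-\bar p}2^{-js\bar p}\asymp\varepsilon^r(\varepsilon/\tau_j)^{s\bar p/d-(r-\bar p)}\le\varepsilon^r.$$
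As $\tau_J\asymp1$, the same computation shows $2^{-Js\bar p}\lesssim\varepsilon^r$. By (6), $|\alpha|_j^r\lesssim2^{-js\bar p}$ for every $j$. Summing (7) over $j>J$ proves the second bound.

**Step 2: A regular sample.**

Let $n_k^+$ count the examples with $\mathbf x_i\in G_k^+$ and $y_i=1$, or with $\mathbf x_i\in G_k^-$ and $y_i=-1$. Let $n_k^-$ count the other examples in $G_k^+\cup G_k^-$.

The sets $C^\pm=\phi_1(\mathcal M\cap G_k^\pm)$ have Lebesgue measure $\lambda/n$, and they differ by a translation of length at most $2^{-n}$. Write $\bar\eta=\eta\circ\phi_1^{-1}$. Proposition 1(a) and (d) give
$$\mathbb En_k^+\asymp n\Big(\int_{C^+}\bar\eta+\int_{C^-}(1-\bar\eta)\Big)=\lambda+O(n2^{-\kappa n}),$$
and the same holds for $n_k^-$.

The stripes fill a fraction $2P\lambda/n\lesssim\lambda\varepsilon$ of each period, and the period $2^{-n}$ is less than $2^{-J}$. Therefore $\mu(G)\lesssim\lambda\varepsilon$, and $\mu(G\cap S_k)\lesssim\lambda\varepsilon2^{-jd}$ for $k\le P$.

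Define the centered variables
$$\xi_k=\frac{2^{jd}}n\sum_{i=1}^n\big(y_i-\sigma(f^\circ(\mathbf x_i))\big)\psi_k(\mathbf x_i)-\alpha_k.$$
With probability at least $1-1/n$, the following hold for all $k\le P$:
$$n_k^\pm\asymp\lambda,\quad\mu_n(S_k)\lesssim2^{-jd},\quad\mu_n(G\cap S_k)\lesssim\lambda\varepsilon2^{-jd},\quad|\xi_k|\lesssim\sqrt{\varepsilon\tau_j\log n}. \tag{9}$$
The first three follow from Chernoff's bound and a union bound, since $n2^{-jd}\ge n\lambda\varepsilon2^{-jd}\ge\lambda=\log^2n$. The last follows from Bernstein's inequality. Indeed, $\xi_k$ is an average of terms whose size and variance are $\lesssim2^{jd}$, and $2^{jd}/n=\varepsilon\tau_j\le\varepsilon$.

We work on this event from now on. Its complement adds at most $1/n$ to either risk.

**Step 3: The stripes threshold the coefficients.**

**• Optimality conditions.** On $G_k^\pm$, the function $\sum_l\theta_l\Phi_l$ equals $\pm\theta_k/\varepsilon$. So the objective in (1) is
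$$\frac1n\sum_{\mathbf x_i\notin G}\ell\Big(y_i\sum_k\theta_k\psi_k(\mathbf x_i)\Big)+\frac1n\sum_k\Gamma_k(\theta_k/\varepsilon)+\frac\lambda2\sum_k2^{-jd}\theta_k^2,$$
where $\Gamma_k(z)=n_k^+\ell(z)+n_k^-\ell(-z)$. At the minimizer there are subgradients $\gamma_k\in\partial\Gamma_k(\hat\theta_k/\varepsilon)$ and $e_i\in-y_i\,\partial\ell(y_i\tilde f(\mathbf x_i))$ such that
$$\lambda\hat\theta_k+\tau_j\gamma_k=Z_k,\qquad\text{where } Z_k=\frac{2^{jd}}n\sum_{\mathbf x_i\notin G}e_i\psi_k(\mathbf x_i).$$

For both losses, the slopes of $\ell$ lie in $[-2,0]$, are at most $-1$ on $(-\infty,0]$, and tend to $0$ at $+\infty$. Since $n_k^\pm\asymp\lambda$, we get $|\gamma_k|\lesssim\lambda$. We also get constants $z_0,c_2>0$ such that $\operatorname{sign}(\hat\theta_k)\gamma_k\ge c_2\lambda$ whenever $|\hat\theta_k|>z_0\varepsilon$. Hence
$$|\lambda\hat\theta_k-Z_k|\lesssim\lambda\tau_j,\qquad\lambda|\hat\theta_k|\le\max\{z_0\lambda\varepsilon,\ |Z_k|-c_2\lambda\tau_j\}. \tag{10}$$
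Up to an error of order $\lambda\varepsilon$, these are the properties of soft thresholding at level $\lambda\tau_j$.

**• The loss is smooth at the remaining points.** By (9), $|Z_k|\lesssim1$, so (10) gives $|\hat\theta_k|\lesssim\varepsilon+1/\lambda$. Thus $|\tilde f|\le C(\varepsilon+1/\lambda)\log n<1$. For both losses it follows that $e_i=y_i-\sigma(\tilde f(\mathbf x_i))$. Comparing with the definition of $\xi_k$ and using (9), we obtain
$$Z_k=\alpha_k+\xi_k+\delta_k,\qquad|\delta_k|\lesssim\lambda\varepsilon+2^{jd}\int_{S_k}|\tilde f-f^\circ|\,d\mu_n. \tag{11}$$
The first term in this bound accounts for the points in $G$. The second accounts for replacing $\sigma(\tilde f)$ by $\sigma(f^\circ)$.

**• The error in one coefficient.** By (9), $|\xi_k|\le c_2\lambda(\tau_j+\varepsilon)$ for large $n$. The first inequality in (10) therefore gives
$$|\lambda\hat\theta_k-\alpha_k|\lesssim\lambda\tau_j+\lambda\varepsilon+|\delta_k|.$$
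The second gives $\lambda|\hat\theta_k|\lesssim|\alpha_k|+\lambda\varepsilon+|\delta_k|$. Together, they show
$$|\lambda\hat\theta_k-\alpha_k|\lesssim\lambda\min(|\alpha_k|,\tau_j)+\lambda\varepsilon+|\delta_k|. \tag{12}$$

**Step 4: Summing the errors.**

By (9), the bounds (7) also hold for $\nu=\mu_n$ and $j\le J$. Write $N_\nu=\|\tilde f-f^\circ\|_{L^r(\nu)}$. Combining (7), (8), (11) and (12) gives
$$|\lambda\hat\theta-\alpha|_j\lesssim\lambda\varepsilon+N_{\mu_n}\qquad(j\le J).$$
Summing over the $J+1\lesssim\log n$ levels, we get
$$\lambda N_\nu\lesssim(\lambda\varepsilon+N_{\mu_n})\log n+\|R\|_{L^r(\nu)},\qquad\nu\in\{\mu_n,\mu\}.$$
Take $\nu=\mu_n$ first. Since $\lambda=\log^2n$, the term $N_{\mu_n}\log n$ can be absorbed into the left side. Substituting the result into the case $\nu=\mu$ yields
$$\lambda N_\mu\lesssim\varepsilon\log^3n+\|R\|_{L^r(\mu_n)}+\|R\|_{L^r(\mu)}. \tag{13}$$
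The function $R$ is deterministic, so $\mathbb E\|R\|^r_{L^r(\mu_n)}=\|R\|^r_{L^r(\mu)}\lesssim\varepsilon^r$.

For (i), note that $\hat f=\tilde f$ outside $G$. At any point where $\tilde f$ has the wrong sign, (5) gives $|g|\lesssim\lambda|\tilde f-f^\circ|$. Hence $\mathcal E(\hat f)\lesssim\mu(G)+\lambda N_\mu$.

For (ii), the identity $g=\lambda f^\circ/w+\sigma(f^\circ)$ gives $|\hat\eta-\eta|\lesssim\lambda|\tilde f-f^\circ|$.

Both claims now follow from (13) by taking expectations. ∎

## 5 Conclusion

Kernel classifiers can be spatially adaptive. For regular input densities, a convex problem with fixed features and a quadratic penalty attains the minimax misclassification rate, up to logarithms, on every Besov ball with $s>d(1/p-1)_+$. On classes with edges, untuned SVMs also estimate the class probability at the optimal rate. Lower bounds for linear estimators therefore do not establish an advantage of ConvResNets over kernel methods in classification.

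The results have limits. They assume an input density, whereas Liu et al. (2021) allow any input distribution. We do not track the dependence of the constants on $D$, and in Theorem 2 it may be exponential. We also do not treat the faster rates available under margin conditions. It remains open whether a standard smooth kernel can replace $K_\varepsilon$ in Theorem 1.

# Supplementary Materials

## A Proof of Theorem 2

### A.1 Basic definitions and an oracle inequality

Let $\mathcal T_j$ be the set of half-open dyadic cubes of side $2^{-j}$ that meet $\mathcal M$, and let $\mathcal T=\bigcup_{j\le J}\mathcal T_j$. For $Q\in\mathcal T_j$, let $Q^*$ be the intersection of $\mathcal M$ with the concentric cube of three times the side. Within a level, the sets $Q^*$ have bounded overlap and volume $\asymp2^{-jd}$. Hence $|\mathcal T_j|\lesssim2^{jd}$ and $\mu(Q)\lesssim2^{-jd}$.

Let $F:\mathcal T\to\mathbb R$. Write $\nabla F(Q)$ for $F(Q)$ minus the value of $F$ at the parent of $Q$, with $\nabla F=F$ on $\mathcal T_0$. Write $F(\mathbf x)$ for the value of $F$ at the cube of level $J$ that contains $\mathbf x$. Thus $F(\mathbf x)=\sum_{Q\ni\mathbf x}\nabla F(Q)$. Define
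$$\mathcal D(F,H)=\sum_{j=0}^J2^{-jd/2}\sum_{Q\in\mathcal T_j}\nabla F(Q)\nabla H(Q),\qquad\mathrm{TV}(F)=|\mathcal T_0|+\sum_{j=1}^J2^{-jd/2}\sum_{Q\in\mathcal T_j}|\nabla F(Q)|.$$
The SVM penalizes the quadratic form $\mathcal D$. Nevertheless, it satisfies an oracle inequality in terms of $\mathrm{TV}$.

**Proposition 2.** *Suppose Assumption 1 holds. With probability at least $1-1/n$,*
$$\mathcal E(\hat f_{1/2})\le2\,\mathcal E(2I-1)+10\lambda\,\mathrm{TV}(I)\qquad\text{for all }I:\mathcal T\to\{0,1\},$$
$$\|\hat\eta-\eta\|_{L^2(\mu)}^2\le2\|\Theta-\eta\|_{L^2(\mu)}^2+10\lambda\,\mathrm{TV}(\Theta)\qquad\text{for all }\Theta:\mathcal T\to[0,1].$$

*Proof.* **The noise.** Put $z_i=(1+y_i)/2$ and
$$\zeta_t(Q)=\frac1n\sum_{\mathbf x_i\in Q}(z_i-t)-\int_Q(\eta-t)\,d\mu.$$
This is affine in $t$, so it suffices to bound it at $t=0$ and $t=1$. By Bernstein's inequality and $|\mathcal T|\lesssim n$, with probability at least $1-1/n$,
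$$|\zeta_t(Q)|\lesssim\sqrt{2^{-jd}\log n/n}+\log n/n\qquad\text{for all }t,\ j\le J,\ Q\in\mathcal T_j.$$
Fix $t$, and define $V$ by $\nabla V(Q)=2^{jd/2}\zeta_t(Q)/\lambda$. Summing over levels and using $2^{Jd}\le n$ gives $|V|\lesssim\log^{-1/2}n$. So $|V|\le1/4$ for large $n$.

**A variational inequality.** By Section 2.3, $\hat f_t(\mathbf x)=\hat F(\mathbf x)$, where $\hat F$ is the unique minimizer of the weighted hinge loss plus $\frac\lambda2\mathcal D(F,F)$. Clipping $F$ to $[-1,1]$ increases neither term, so $|\hat F|\le1$. On $[-1,1]$, the loss of example $i$ is affine with slope $-(z_i-t)$.

Call $H$ *admissible* if $|\hat F+hH|\le1$ for all small $h>0$. For such $H$, optimality gives
$$\lambda\mathcal D(\hat F,H)\ge\frac1n\sum_i(z_i-t)H(\mathbf x_i)=\int(\eta-t)H\,d\mu+\lambda\mathcal D(V,H).$$
Therefore $U=\hat F-V$ satisfies $|U|\le5/4$ and
$$\int(\eta-t)H\,d\mu\le\lambda\mathcal D(U,H). \tag{14}$$

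**Truncation.** Let $\omega(u)=\min\{1,(2-4u)_+\}$. This function is nonincreasing, equals $1$ for $u\le1/4$, and vanishes for $u\ge1/2$. Given $I$, take $H=I\,\omega(U)$. It is nonnegative and vanishes where $\hat F=1$, so it is admissible.

If $I$ has the same value at $Q$ and its parent, then $\nabla U(Q)\nabla H(Q)\le0$, because $\omega$ is nonincreasing. At every other cube, including those of level $0$, this product is at most $5/2$. Put $A=\{\mathbf x:I(\mathbf x)=1\}$. Then (14) gives
$$\int_A(\eta-t)\,\omega(U)\,d\mu\le\tfrac52\lambda\,\mathrm{TV}(I).$$
Define
$$\mathcal L_t(A)=\int_{A^c}(\eta-t)_+\,d\mu+\int_A(t-\eta)_+\,d\mu.$$
Since $\omega(U)=1$ wherever $\hat f_t\le0$, we obtain
$$\int_{\{\hat f_t\le0\}}(\eta-t)_+\,d\mu\le\int_{A^c}(\eta-t)_+\,d\mu+\int_A(\eta-t)_+\,\omega(U)\,d\mu\le\mathcal L_t(A)+\tfrac52\lambda\,\mathrm{TV}(I).$$
The choice $H=-(1-I)\,\omega(-U)$ gives the same bound for $\int_{\{\hat f_t\ge0\}}(t-\eta)_+\,d\mu$. Adding the two bounds,
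$$\mathcal L_t(\{\hat f_t\ge0\})\le2\mathcal L_t(A)+5\lambda\,\mathrm{TV}(I). \tag{15}$$
Since $\mathcal E(f)=2\mathcal L_{1/2}(\{f\ge0\})$, this proves the first claim.

**Integration over $t$.** Apply (15) with $I_t=\mathbb 1\{\Theta\ge t\}$, and integrate over $t\in[0,1]$. On the right side,
$$\int_0^1\mathrm{TV}(I_t)\,dt=\mathrm{TV}(\Theta),\qquad\int_0^1\mathcal L_t(\{\Theta\ge t\})\,dt=\tfrac12\|\Theta-\eta\|^2_{L^2(\mu)}.$$
For the left side, suppose $\hat\eta(\mathbf x)-\eta(\mathbf x)=h>0$. Then $\hat f_t(\mathbf x)\ge0$ on a set of $t>\eta(\mathbf x)$ of measure at least $h$. The integral of $t-\eta(\mathbf x)$ over this set is at least $h^2/2$. The case $h<0$ is symmetric. So the left side integrates to at least $\frac12\|\hat\eta-\eta\|^2_{L^2(\mu)}$, which proves the second claim. ∎

### A.2 Proof of Theorem 2

Fix $r\in\{1,2\}$, and replace $p$ by $\min(p,r)$. This does not change $\mathcal R_r(n)$.

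For $s<1$, the Besov norm bounds first differences in each chart. Total variation does the same for $s=p=1$. Integrating over the step, and using Hölder's inequality if $p$ was lowered, we get
$$\iint_{\|\mathbf x-\mathbf x'\|\le h}|\eta(\mathbf x)-\eta(\mathbf x')|^p\,dv\,dv\lesssim h^{d+sp}. \tag{16}$$

**Local constants.** For each $Q$, choose a value $F(Q)\in[0,1]$ of $\eta$ such that
$$\int_{Q^*}|\eta-F(Q)|^p\,dv\le\frac1{v(Q^*)}\iint_{Q^*\times Q^*}|\eta(\mathbf x)-\eta(\mathbf x')|^p\,dv\,dv.$$
By (16), the sum of these integrals over $\mathcal T_j$ is $\lesssim2^{-jsp}$. Each $Q^*$ is contained in the corresponding set of its parent, and a parent has at most $2^D$ children. Using also $|F-\eta|\le1$ and $p\le r$, we get
$$2^{-jd}\sum_{Q\in\mathcal T_j}|\nabla F(Q)|^p\lesssim2^{-jsp}\quad(j\ge1),\qquad\|F-\eta\|_{L^r(\mu)}^r\lesssim n^{-sp/d}. \tag{17}$$

**The comparison function.** Put $\tau_j=\lambda2^{jd/2}$. At each level $j\ge1$, set to zero the increments of $F$ with $|\nabla F(Q)|\le\tau_j$. Clip the resulting function to $[0,1]$, and call it $\Theta$. Let $I=\mathbb 1\{\Theta\ge1/2\}$ and
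$$E_j=2^{-jd}\sum_{Q\in\mathcal T_j}|\nabla F(Q)|^{r-1}\min\{|\nabla F(Q)|,\tau_j\}.$$
Summing the deleted increments gives
$$\|\Theta-\eta\|^r_{L^r(\mu)}\lesssim n^{-sp/d}+J^{r-1}\sum_{j=1}^JE_j.$$
Both $\Theta$ and $I$ change only at retained increments, and $\lambda2^{-jd/2}=2^{-jd}\tau_j$. Hence $\lambda\mathrm{TV}(I)$ for $r=1$, and $\lambda\mathrm{TV}(\Theta)$ for $r=2$, are $\lesssim\lambda+\sum_jE_j$. Also $\mathcal E(2I-1)\le2\|\Theta-\eta\|_{L^1(\mu)}$.

Since $s\le d/2$, we have $\lambda\le\mathcal R_r(n)\log^2n$. By Proposition 2 and $J\lesssim\log n$, it remains to show that
$$E_j\lesssim\mathcal R_r(n)\log^2n\qquad(1\le j\le J). \tag{18}$$

**Bounding $E_j$.** Suppose first that $p\ge r-1$. By (17) and Hölder's inequality,
$$E_j\lesssim\min\big\{\tau_j2^{-js(r-1)},\ \tau_j^{r-p}2^{-jsp}\big\}.$$
Let $j_0$ be the real number with $\tau_{j_0}=2^{-j_0s}$. At $j_0$, both expressions equal $\lambda^{2rs/(2s+d)}$, which is at most $n^{-rs/(2s+d)}\log^2n$.

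The first expression is nondecreasing in $j$, which settles $j\le j_0$. The second is geometric in $j$, so on $[j_0,J]$ it is largest at an endpoint. At $J$ it is $\lesssim n^{-sp/d}\log^2n$, because $\tau_J\le\log^2n$ and $r-p\le1$.

In the remaining case, $r=2$ and $p<1$. Since $|\nabla F|\le1$, (17) gives $E_j\lesssim\tau_j2^{-jsp}$. This is nondecreasing in $j$, so it is $\lesssim n^{-sp/d}\log^2n$. This proves (18). ∎

## B Proof of Theorem 3

If $2\hat\eta-1$ and $g$ have different signs, then $4(\hat\eta-\eta)^2\ge g^2$. So for both values of $r$, it suffices to bound from below the expectation of
$$\mathcal E_r(f)=\int|g|^r\,\mathbb 1\{\operatorname{sign}f\ne\operatorname{sign}g\}\,d\mu.$$

In one chart, take $N\asymp h^{-d}$ disjoint cubes of side $h$. On cube $l$, place a rescaled smooth bump $\beta_l$ with values in $[0,1]$. It equals $1$ on the concentric cube of side $h/2$, which we call its plateau.

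A signed sum of $k$ bumps has support of measure $\lesssim kh^d$, and its derivatives of order $m=\lfloor s\rfloor+1$ are $\lesssim h^{-m}$. In any chart, its $m$-th differences with step at most $t$ therefore have $L^p$ norm $\lesssim\min\{1,(t/h)^m\}(kh^d)^{1/p}$. So its Besov norm is
$$\lesssim h^{-s}(kh^d)^{1/p}. \tag{19}$$
Below, $\epsilon_0,\epsilon_1,\dots$ are independent uniform signs, and $c>0$ is a small constant.

### B.1 Arbitrary methods

Let $g=a\sum_{l=1}^k\epsilon_l\beta_l$, with $a\le1/2$ and $na^2h^d\lesssim1$. Flipping one sign changes the law of the sample by a bounded Kullback–Leibler divergence $\mathrm{KL}$. The two error probabilities of any test sum to at least $e^{-\mathrm{KL}}/2$ (Tsybakov, 2009, Lemma 2.6). So at each point of the $k$ plateaus, every method errs with probability $\gtrsim1$. Thus $\mathbb E\,\mathcal E_r\gtrsim a^rkh^d$.

By (19), we may take $h=n^{-1/(2s+d)}$, $k=N$ and $a=ch^s$. This gives $n^{-rs/(2s+d)}$.

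If $sp<d$, we may also take $h=n^{-1/d}$, $k=\lceil h^{sp-d}\rceil$ and $a=c$. This gives $n^{-sp/d}$. If $sp\ge d$, the first bound is already the larger one. This proves (i).

### B.2 Linear rules

Let $h=n^{-1/(2s_r+d)}$. If $sp\ge d$, take $k=1$ and $a=ch^{s-d/p}$. Otherwise take $k=\lceil h^{sp-d}\rceil$ and $a=c$. In both cases $a^rk/N\asymp h^{rs_r}$.

By Markov's inequality, there is $M\asymp nh^d$ such that any given cube contains at most $M$ inputs with probability at least $1/2$. Put $a'=c/\sqrt M\asymp h^{s_r}$. Let $S$ be a uniform random $k$-subset of $\{1,\dots,N\}$. We use two priors:
$$\text{(P1)}\quad g=a\Big(\epsilon_0+2\sum_{l\in S}\epsilon_l\beta_l\Big),\qquad\qquad\text{(P2)}\quad g\equiv a'\epsilon_0.$$
By (19), both are supported on the class in the theorem.

Fix $\mathbf x$ in the plateau of cube $l$, and fix inputs of which at most $M$ lie in that cube. Write $T=T(\mathbf x)$, $\mathbf u=(u_1,\dots,u_n)$, and
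$$A=\sum_{i=1}^nu_i,\qquad B=\sum_{i=1}^nu_i\beta_l(\mathbf x_i).$$
By the Cauchy–Schwarz inequality, $|B|\le\sqrt M\|\mathbf u\|_2$.

**Anti-concentration.** Under either prior, condition on $S,\epsilon_0,\epsilon_l$, and let $W=T-\mathbb ET$. This is the sum of two uncorrelated terms. One is a linear combination of the remaining signs. The other is $\sum_iu_i(y_i-g(\mathbf x_i))$, which has variance at least $\frac34\|\mathbf u\|_2^2$ and fourth moment $\lesssim\|\mathbf u\|_2^4$.

Hence $\mathbb EW^4\lesssim(\mathbb EW^2)^2$. By Hölder's inequality, $\mathbb E(\pm W)_+=\frac12\mathbb E|W|\gtrsim(\mathbb EW^2)^{1/2}$. The Paley–Zygmund inequality then gives an absolute constant $c_3>0$ such that
$$\mathbb P(\pm W\ge c_3\|\mathbf u\|_2)\ge c_3\qquad\text{for each sign.} \tag{20}$$
We take $c\le c_3/4$.

**Case 1: $A\ge2\sqrt M\|\mathbf u\|_2$.** Under (P1), the event $\{l\in S,\ \epsilon_0=\operatorname{sign}u_0,\ \epsilon_l=-\epsilon_0\}$ has probability $k/(4N)$. On this event $g(\mathbf x)=-a\epsilon_0$, whereas
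$$\epsilon_0\mathbb ET=|u_0|+a(A-2B)\ge0.$$
By (20), the rule errs at $\mathbf x$ with conditional probability at least $c_3$. If $\mathbf u=0$, it errs surely.

**Case 2: $A<2\sqrt M\|\mathbf u\|_2$.** Under (P2), the event $\{\epsilon_0=-\operatorname{sign}u_0\}$ has probability $1/2$. On this event
$$\epsilon_0\mathbb ET=-|u_0|+a'A<\tfrac12c_3\|\mathbf u\|_2.$$
By (20), the rule again errs with conditional probability at least $c_3$.

In both cases, the expectations of $|g(\mathbf x)|^r\,\mathbb 1\{\operatorname{sign}T\ne\operatorname{sign}g(\mathbf x)\}$ under the two priors sum to
$$\gtrsim\min\{a^rk/N,\ a'^r\}\asymp h^{rs_r}.$$
Now average over the inputs, and integrate over the plateaus, whose total measure is $\gtrsim1$. Under one of the two priors,
$$\mathbb E\,\mathcal E_r(T)\gtrsim h^{rs_r}=n^{-\frac{rs_r}{2s_r+d}}.$$
This proves (ii). ∎
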